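\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathcal{X}^{\ast}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{\ast}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Learning in variationally stable games]
{Learning in variationally stable games:\\ a short proof of convergence}
\author{Claude}
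\date{Autonomous unpublished manuscript}
\keywords{Dual averaging; variational stability; almost sure convergence; running length.}

\begin{abstract}
This paper gives a short proof of the theorem of Mertikopoulos and Zhou that dual averaging
with noisy gradients converges almost surely to a globally stable set of Nash equilibria.
The usual regret bound implies that the total distance traveled outside any neighborhood of
this set has finite mean, and convergence then follows from the triangle inequality.
The proof uses no martingale limit theorem and no continuous-time dynamics.
It also removes two hypotheses of the original theorem: Lipschitz continuity of the payoff
gradients and reciprocity of the regularizer.
Stopping the same argument yields the companion theorem on local convergence.
\end{abstract}

\maketitle

\section{Introduction}

Consider finitely many players who meet repeatedly in a game that none of them knows.
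After each round, every player sees a noisy estimate of the gradient of their own payoff, adds
a multiple of it to a running score, and turns the score into a new action by solving a
regularized linear problem.
This is the \emph{dual averaging} method of \citet{Nes09}.
Its standard regret analysis is a telescoping sum, which controls averages over time but seems
to say little about any single round.

The main theorem of \citet[Theorem~4.7]{MZ19} does concern single rounds.
It says that, if the set of Nash equilibria is \emph{globally variationally stable}, then the
actions themselves approach it with probability $1$.
The existing proofs reach this conclusion through martingale limit theorems and a
``reciprocity'' assumption on the regularizer.
This suggests a question:
\emph{can convergence of the actions be read directly from the regret bound?}

\subsection*{Summary of contributions}

We show that it can.
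Fix a neighborhood of the equilibrium set and measure time by the step-sizes.
The regret bound says that the expected time spent outside the neighborhood is finite.
The actions move at bounded conditional mean speed, so the expected distance traveled outside
it is finite too.
Hence the process always returns to the neighborhood, and the length of the return trip tends
to zero.
This is the whole proof of Theorem~\ref{thm:global}.

The only probabilistic tools are the basic rules of conditional expectation and monotone
convergence.
The only convex analysis is a set of three standard inequalities, proved in a few lines in
Appendix~\ref{app:aux}.
The result is also stronger than the original, since it assumes neither Lipschitz gradients
nor reciprocity.
The latter is a real restriction: it fails for Euclidean projection onto a disk
(Remark~\ref{rem:disk}).
Finally, a stopping time and Markov's inequality give the local theorem of
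\citet[Theorem~4.11]{MZ19}, again without Lipschitz gradients (Theorem~\ref{thm:local}).

\subsection*{Related work}

The proof of \citet{MZ19} first shows that neighborhoods of the equilibrium set are recurrent,
using the martingale law of large numbers and Doob's convergence theorem.
It then shows that the scores form an asymptotic pseudotrajectory of a differential equation,
and ends with a shadowing induction.
Those authors remark that the Lipschitz hypothesis can be weakened to well-posedness of that
equation.
The dynamical approach is developed further by \citet{MHC24}.

The simplest earlier proof we know of is the quasi-Fej\'er argument of
\citet[Theorem~4.1]{ZMBBG20}, written for optimization problems; \citet{BLM18} argue similarly
in games.
There, the Fenchel coupling converges because it is an almost supermartingale.
A recurrence argument supplies a subsequence of actions tending to a solution, and reciprocity
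shows that the coupling to this (random) solution has limit zero.
The first two steps can be merged by quoting the theorem of \citet{RS71}, but the proof still
rests on supermartingale convergence and on reciprocity.
Our proof needs neither, because it never asks whether the coupling converges.
Table~\ref{tab:compare} compares the three arguments.

Several of our ingredients are borrowed.
The bound \eqref{eq:gap} is the usual telescoping estimate; see \citet{NJLS09} and
\citet[Theorem~6.2]{MZ19}.
Converting expected time into expected length is an idea from \citet[Theorem~6.4]{MZ19}, who
bound the length of the path up to its \emph{first} entry into a neighborhood of a strongly
stable set, as a measure of speed.
It is also classical that a slowly varying nonnegative sequence with a finite weighted sum
must vanish.
\citet{AIS98} and \citet[Lemmas~A.5 and~A.6]{Mai13} give versions with a pathwise bound on the
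increments, and \citet{WFL17} use a related comparison of time and distance.
Such a pathwise bound is unavailable when the noise is unbounded.
\citet{BT00}, \citet{Ora20} and \citet{LM22} allow unbounded noise by combining martingale
convergence with an analysis of level crossings.
Indeed, Theorem~2.1 of \citet{LM22} could be used to finish our proof from \eqref{eq:gap}, at
the price of importing both of these steps.

What we add is the observation that the increments made away from the equilibrium set are
\emph{absolutely} summable, so no cancellation in the noise is needed to control them, and
that these increments alone bound the distance to equilibrium.
We have not found this proof in the literature.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
 & Original & Quasi-Fej\'er & This paper\\
\hline
Inequalities from strong convexity & yes & yes & yes\\
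Mean dynamics and shadowing & yes & no & no\\
Martingale limit theorems & yes & yes & no\\
Reciprocity \eqref{eq:H3} & yes & yes & no\\
Lipschitz gradients (H4) & yes & no & no\\
\hline
\end{tabular}
\vspace{1ex}
\caption{What each proof of global convergence uses.}
\label{tab:compare}
\end{table}

\subsection*{Notation}

The dual of a finite-dimensional normed space $\mathcal V$ is $\mathcal V^{\ast}$, with pairing
$\pair{y}{x}$ and dual norm $\dnorm{\cdot}$.
We put $\dist(\mathcal C,x)=\inf_{p\in\mathcal C}\norm{x-p}$, and $x_n\to\mathcal C$ means
$\dist(\mathcal C,x_n)\to0$.
Neighborhoods are relative to the action space.

\section{Games and stable sets}

The setting is that of \citet{MZ19}.
Player $i\in\{1,\dots,N\}$ has a nonempty compact convex action set $\X_i$ in a
finite-dimensional normed space $\mathcal V_i$.
We write $\X=\prod_i\X_i$ and give $\mathcal V=\prod_i\mathcal V_i$ the norm
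$\norm{x}^2=\sum_i\norm{x_i}^2$.
The payoff of player $i$ is $u_i\colon\X\to\mathbb R$, and the field of individual gradients
\[
v(x)=\bigl(\nabla_{x_i}u_i(x)\bigr)_{i=1}^{N}\in\mathcal V^{\ast}
\]
is assumed to be continuous on $\X$.

\begin{definition}[\citealp{MZ19}]
A nonempty closed set $\Xs\subseteq\X$ is (variationally) \emph{stable} if it has a
neighborhood $U$ such that, for each $p\in\Xs$,
\begin{equation}
\label{eq:VS}\tag{VS}
\pair{v(x)}{x-p}\le0\quad\text{for all }x\in U,
\end{equation}
with equality exactly when $x\in\Xs$.
It is \emph{globally stable} if this holds with $U=\X$.
\end{definition}

The standard examples of globally stable sets are the sets of Nash equilibria of strictly
monotone games and of games with a concave potential.
Our proofs use only \eqref{eq:VS}.

\section{The learning process}

Stacking the players' variables, dual averaging is the recursion
\begin{equation}
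\label{eq:DA}\tag{DA}
X_n=Q(Y_n),\qquad Y_{n+1}=Y_n+\gamma_n\hat v_{n+1},\qquad n=1,2,\dots
\end{equation}
Here $X_n\in\X$ is the action profile, $Y_n\in\mathcal V^{\ast}$ is the score, and the
step-sizes $\gamma_n>0$ are deterministic.
We now specify the feedback $\hat v_{n+1}$ and the choice map $Q$.

\subsection{Feedback}

Let $(\cF_n)$ be a filtration to which $(Y_n)$ is adapted.
The errors $\xi_{n+1}=\hat v_{n+1}-v(X_n)$ are assumed to satisfy, almost surely and for all
$n$,
\begin{align}
\label{eq:H1}\tag{H1}
\E[\xi_{n+1}\mid\cF_n]&=0,\\
\label{eq:H2}\tag{H2}
\E[\dnorm{\xi_{n+1}}^2\mid\cF_n]&\le\sigma^2,
\end{align}
where $\sigma$ is a constant.
Since $v$ is bounded, there is then a constant $V>0$ such that
\begin{equation}
\label{eq:moments}
\E[\hat v_{n+1}\mid\cF_n]=v(X_n)
\qquad\text{and}\qquad
\E[\dnorm{\hat v_{n+1}}^2\mid\cF_n]\le V^2.
\end{equation}
The initial score $Y_1$ may be random.
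All these properties are preserved if we condition on an event in $\cF_1$ of positive
probability.

\subsection{Choice maps}

Each player has a continuous, $K_i$-strongly convex regularizer $h_i\colon\X_i\to\mathbb R$.
With $h(x)=\sum_ih_i(x_i)$ and $K=\min_iK_i>0$, we thus have
\begin{equation}
\label{eq:strong}
h(x+t(p-x))\le(1-t)h(x)+t\,h(p)-\tfrac K2\,t(1-t)\norm{p-x}^2
\end{equation}
for $x,p\in\X$ and $t\in[0,1]$.
The choice map is
\[
Q(y)=\argmax_{x\in\X}\,\{\pair{y}{x}-h(x)\}.
\]
The maximizer exists by compactness and is unique by \eqref{eq:strong}.

\section{Convergence analysis}

We first record two one-step estimates for \eqref{eq:DA}.
Global and local convergence are then derived from them in turn.

\subsection{The Fenchel coupling}

As in \citet{MZ19}, the \emph{Fenchel coupling} of $p\in\X$ and $y\in\mathcal V^{\ast}$ is the
amount by which $p$ falls short in the problem defining $Q(y)$:
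\begin{equation}
\label{eq:F}
F(p,y)=h(p)-h(Q(y))-\pair{y}{p-Q(y)}.
\end{equation}
The following facts are standard; they are proved in Appendix~\ref{app:aux}.

\begin{proposition}
\label{prop:F}
For $p\in\X$ and $y,y'\in\mathcal V^{\ast}$,
\begin{subequations}
\begin{align}
\label{eq:Fa}
F(p,y)&\ge\tfrac K2\norm{Q(y)-p}^2,\\
\label{eq:Fb}
\norm{Q(y')-Q(y)}&\le\tfrac1K\dnorm{y'-y},\\
\label{eq:Fc}
F(p,y')&\le F(p,y)+\pair{y'-y}{Q(y)-p}+\tfrac1{2K}\dnorm{y'-y}^2.
\end{align}
\end{subequations}
\end{proposition}

Given a base point $p\in\X$, we write
\[
g(x)=\pair{v(x)}{p-x},\qquad
F_n=F(p,Y_n),\qquad
C_p=\E F_1+\frac{V^2}{2K}\sum_{n=1}^{\infty}\gamma_n^2.
\]
Apply \eqref{eq:Fc} and \eqref{eq:Fb} with $y=Y_n$ and $y'=Y_{n+1}$.
By \eqref{eq:moments}, this gives
\begin{align}
\label{eq:drift}
\E[F_{n+1}\mid\cF_n]&\le F_n-\gamma_ng(X_n)+\frac{V^2}{2K}\gamma_n^2,\\
\label{eq:speed}
\E[\norm{X_{n+1}-X_n}\mid\cF_n]&\le\frac VK\gamma_n.
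\end{align}
Since $F_n\ge0$ and $g$ is bounded, \eqref{eq:drift} shows that every $F_n$ is integrable if
$F_1$ is.

\subsection{Global convergence}

Theorem~4.7 of \citet{MZ19} assumes \eqref{eq:H1}, \eqref{eq:H2} and two further hypotheses.
One is the reciprocity condition
\begin{equation}
\label{eq:H3}\tag{H3}
Q(y_k)\to p\quad\Longrightarrow\quad F(p,y_k)\to0,
\end{equation}
and the other, (H4), is that $v$ is Lipschitz.
We prove the theorem without them.

\begin{theorem}
\label{thm:global}
Assume \eqref{eq:H1} and \eqref{eq:H2}, and let $\sum_n\gamma_n=\infty$ and
$\sum_n\gamma_n^2<\infty$.
If $\Xs$ is globally stable, then $X_n\to\Xs$ almost surely.
In particular, play converges almost surely to the set of Nash equilibria whenever that set is
globally stable.
\end{theorem}

\begin{proof}
By conditioning on $\{\dnorm{Y_1}\le M\}$ for each large integer $M$, we may assume that $Y_1$
is bounded.
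Fix $p\in\Xs$, so that $C_p<\infty$.
Fix also $\varepsilon>0$, and let $I_n$ be the indicator of the event
$\{\dist(\Xs,X_n)\ge\varepsilon\}$.

\smallskip
\emph{Step 1: the time spent away from $\Xs$ is finite.}
By \eqref{eq:VS}, the continuous function $g$ is nonnegative on $\X$ and positive off $\Xs$.
By compactness, there is therefore a constant $c>0$ such that $g(X_n)\ge cI_n$ for all $n$.
Taking expectations in \eqref{eq:drift}, summing, and using $F_n\ge0$, we get
\begin{equation}
\label{eq:gap}
c\,\E\sum_{n=1}^{\infty}\gamma_nI_n
\le\E\sum_{n=1}^{\infty}\gamma_ng(X_n)
\le C_p.
\end{equation}

\emph{Step 2: so is the distance traveled there.}
Since $I_n$ is $\cF_n$-measurable, \eqref{eq:speed} gives
\begin{equation}
\label{eq:length}
\E\sum_{n=1}^{\infty}I_n\norm{X_{n+1}-X_n}
\le\frac VK\,\E\sum_{n=1}^{\infty}\gamma_nI_n
<\infty.
\end{equation}
Thus both series in \eqref{eq:length} converge almost surely.

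\smallskip
\emph{Step 3: the triangle inequality.}
Fix an outcome for which both series converge.
Because $\sum_n\gamma_n=\infty$, we have $I_m=0$ for infinitely many $m$.
Given $n$, let $m\ge n$ be the first such index.
Then $I_k=1$ for $n\le k<m$, so
\begin{equation}
\label{eq:return}
\begin{aligned}
\dist(\Xs,X_n)
&\le\dist(\Xs,X_m)+\sum_{k=n}^{m-1}\norm{X_{k+1}-X_k}\\
&\le\varepsilon+\sum_{k=n}^{\infty}I_k\norm{X_{k+1}-X_k}.
\end{aligned}
\end{equation}
The last sum is the tail of a convergent series.
Hence $\limsup_n\dist(\Xs,X_n)\le\varepsilon$ almost surely, and taking
$\varepsilon=1,\frac12,\frac13,\dots$ completes the proof.
\end{proof}

\begin{remark}
It matters that \eqref{eq:return} looks forward to the next return and not back to the last
visit.
A step that leaves the $\varepsilon$-neighborhood has $I_n=0$, so \eqref{eq:length} does not
count it.
No bound on that step is needed, because a long jump outward forces a long trip back, and the
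trip back is counted.
\end{remark}

\begin{remark}
\label{rem:disk}
Hypothesis \eqref{eq:H3} is stated to hold for the Euclidean regularizer by \citet{MZ19} and
\citet{ZMBBG20}, but this depends on the action set.
Let $\X$ be the unit disk and $h(x)=\frac12\norm{x}_2^2$, so that $Q$ is the nearest-point
projection.
Take $p=(1,0)$, $x_k=(\cos\frac1k,\sin\frac1k)$ and $y_k=k^2x_k$.
Then $Q(y_k)=x_k\to p$, whereas
\[
F(p,y_k)=k^2\bigl(1-\cos\tfrac1k\bigr)\to\tfrac12.
\]
So \eqref{eq:H3} fails here, while Theorem~\ref{thm:global} still applies.
\end{remark}

\subsection{Local convergence}

Suppose now that $\Xs$ is only stable.
Since it is compact, we can fix $r>0$ such that the neighborhood $U$ in \eqref{eq:VS} contains
$\{x\in\X:\dist(\Xs,x)\le r\}$.
Part (b) below is Theorem~4.11 of \citet{MZ19} without (H4).
Reciprocity serves only to turn a condition on the initial action into one on the initial
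score.

\begin{theorem}
\label{thm:local}
Assume \eqref{eq:H1} and \eqref{eq:H2}, and let $\sum_n\gamma_n=\infty$ and
$\sum_n\gamma_n^2<\infty$.
Let $\Xs$ be stable, with $r$ as above.
\begin{enumerate}
\item[(a)]
For every $p\in\Xs$, we have $\Prob(X_n\to\Xs)\ge1-2C_p/(Kr^2)$.
\item[(b)]
If \eqref{eq:H3} holds, then for every $\delta>0$ there is a neighborhood $W$ of $\Xs$ such
that
\[
\Prob(X_n\to\Xs\mid X_1\in W)\ge1-\delta
\]
whenever $\sum_n\gamma_n^2\le\delta K^2r^2/(2V^2)$ and $\Prob(X_1\in W)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)
We may assume $C_p<\infty$.
Let $T=\inf\{n:\dist(\Xs,X_n)>r\}$.
Multiply \eqref{eq:drift} by the indicator of $\{n<T\}\in\cF_n$, take expectations, and sum.
This yields
\begin{equation}
\label{eq:stopped}
\E F_{n\wedge T}+\E\sum_{k<n\wedge T}\gamma_kg(X_k)\le C_p
\qquad\text{for all }n.
\end{equation}
Both terms are nonnegative, the second by \eqref{eq:VS}.
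On $\{T\le n\}$ we have $F_{n\wedge T}\ge Kr^2/2$ by \eqref{eq:Fa}.
Applying Markov's inequality and letting $n\to\infty$ gives $\Prob(T<\infty)\le2C_p/(Kr^2)$.

Now let $I_n$ be the indicator of $\{\dist(\Xs,X_n)\ge\varepsilon,\ n<T\}\in\cF_n$.
The function $g$ is positive on the compact set
$\{x\in\X:\varepsilon\le\dist(\Xs,x)\le r\}$, so \eqref{eq:stopped} gives
$\E\sum_n\gamma_nI_n<\infty$.
Step~2 of the previous proof applies unchanged, and Step~3 applies on $\{T=\infty\}$.
Hence $X_n\to\Xs$ almost surely on this event.

(b)
By \eqref{eq:H3}, each $p\in\Xs$ has an open neighborhood $W_p$ such that
$F(p,y)\le\delta Kr^2/4$ whenever $Q(y)\in W_p$.
Cover $\Xs$ by finitely many of these, $W_{p_1},\dots,W_{p_J}$, and let $W$ be their union.
Partition $\{X_1\in W\}$ according to the first $j$ with $X_1\in W_{p_j}$.
Conditionally on the $j$-th part, if it has positive probability, we have
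$C_{p_j}\le\delta Kr^2/2$.
By (a), the conditional probability of convergence is then at least $1-\delta$, and averaging
over $j$ proves the claim.
\end{proof}

\section{Discussion}

The algorithm enters the proof of Theorem~\ref{thm:global} only through the drift bound
\eqref{eq:drift} and the speed bound \eqref{eq:speed}.
In the earlier proofs, the Fenchel coupling serves as a measure of distance to equilibrium.
It must then be shown to vanish along almost every path, which is what calls for limit theorems
and reciprocity.
Here it is only a nonnegative quantity in a telescoping sum of expectations, and distance is
measured by the norm.

Like the theorems of \citet{MZ19} that they reprove, our results assert convergence to the
\emph{set} $\Xs$.
If this set has more than one point and \eqref{eq:H3} holds, the quasi-Fej\'er method further
gives convergence to a random point of it \citep{ZMBBG20}.
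The length estimate says nothing about motion along $\Xs$, and we do not know whether that
further conclusion holds without \eqref{eq:H3}.

\appendix

\section{Auxiliary results}
\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
Let $x=Q(y)$ and $x'=Q(y')$.
For $t\in(0,1)$, the optimality of $x$ and \eqref{eq:strong} give
\[
t\pair{y}{p-x}
\le h(x+t(p-x))-h(x)
\le t\,[h(p)-h(x)]-\tfrac K2\,t(1-t)\norm{p-x}^2.
\]
Dividing by $t$ and letting $t\to0$ proves \eqref{eq:Fa}.
Next, \eqref{eq:F} gives
\begin{equation}
\label{eq:sym}
F(x',y)+F(x,y')=\pair{y'-y}{x'-x}\le\dnorm{y'-y}\norm{x'-x}.
\end{equation}
The left-hand side is at least $K\norm{x'-x}^2$ by \eqref{eq:Fa}, which proves \eqref{eq:Fb}.
Finally, by \eqref{eq:F}, \eqref{eq:sym} and \eqref{eq:Fa},
\begin{align*}
F(p,y')-F(p,y)-\pair{y'-y}{x-p}
&=F(x,y')\\
&\le\dnorm{y'-y}\norm{x'-x}-\tfrac K2\norm{x'-x}^2\\
&\le\tfrac1{2K}\dnorm{y'-y}^2,
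\end{align*}
which is \eqref{eq:Fc}.
\end{proof}

\end{document}
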